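\documentclass{article}
\usepackage[left=3.5cm,right=3.5cm]{geometry}
\usepackage{amsthm,amsfonts,amsmath,amssymb,hyperref}

\newtheorem{thr}{Theorem}[section]
\newtheorem{prop}[thr]{Proposition}
\newtheorem{lem}[thr]{Lemma}
\newtheorem{cor}[thr]{Corollary}
\newtheorem*{assA}{Assumption (A)}
\theoremstyle{remark}
\newtheorem{rmk}[thr]{Remark}
\theoremstyle{definition}
\newtheorem{df}[thr]{Definition}
\newtheorem{exe}[thr]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Ent}{Ent}

\title{A reverse inequality for optimal plans\\ under non-negative curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $1<q\le p<\infty$ and let $\mu$ be a probability measure on a Polish space. Assume that the entropy relative to $\mu$ is displacement convex for the cost $d^q$, and that optimal plans between absolutely continuous measures are induced by maps. We prove that every $d^q$-optimal plan $\lambda$ between any two measures $\nu_0,\nu_1$ with finite $p$-th moments satisfies
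\[
\|d\|_{L^p(\lambda)}\le \frac{200\,p^2}{q-1}\big(\W_p(\nu_0,\mu)+\W_p(\mu,\nu_1)\big).
\]
The inequality holds for log-concave densities on $\R^N$ with any norm, on compact non-branching $\mathrm{CD}(0,N)$ spaces and, for $q=2$, on $\mathrm{RCD}(0,\infty)$ spaces. An example with $q=2$ and the $\ell^1$ norm shows that the order $p^2$ cannot be lowered in this generality. For the random bipartite matching on the cube or the torus, with $N\ge2$ and $q>1$, we deduce that all moments of the displacement have the optimal order, with no logarithmic loss.
\end{abstract}

\section{Description of the problem and of the results}

Let $(X,d)$ be a complete separable metric space. We write $\P_p(X)$ for the probability measures with finite $p$-th moment and $\Pi(\nu_0,\nu_1)$ for the transport plans from $\nu_0$ to $\nu_1$. For $1\le p\le\infty$ the Wasserstein distance is
\[
\W_p(\nu_0,\nu_1)=\min_{\lambda\in\Pi(\nu_0,\nu_1)}\|d\|_{L^p(\lambda)},
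\]
and a minimizer is called \emph{$p$-optimal}. If $\lambda$ is $q$-optimal and $p\ge q$, then
\begin{equation}\label{direct}
\W_q(\nu_0,\nu_1)\le \W_p(\nu_0,\nu_1)\le\|d\|_{L^p(\lambda)} .
\end{equation}
For $p=\infty$, the outer terms of \eqref{direct} are controlled by the innermost cost $\W_q$ in \cite{BJR,JR}, and De Pascale and Pinheiro \cite{DP} have obtained reverse inequalities of this kind for repulsive costs. These bounds depend on the mass of balls. In the attractive case they lose a power which grows with the dimension.

Here we reverse the second inequality in \eqref{direct}, with no loss of power and no dependence on the dimension. Under a condition of non-negative curvature on a reference measure $\mu$ (Assumption (A) below), we prove that
\begin{equation}\label{reverse}
\|d\|_{L^p(\lambda)}\le \frac{200\,p^2}{q-1}\big(\W_p(\nu_0,\mu)+\W_p(\mu,\nu_1)\big),\qquad 1<q\le p<\infty,
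\end{equation}
for all $\nu_0,\nu_1\in\P_p(X)$ and all $q$-optimal $\lambda\in\Pi(\nu_0,\nu_1)$. For $\nu_0=\mu$, this says that a solution of the problem with exponent $q$ solves, up to a constant, all the problems with a higher finite exponent. In general neither marginal needs any regularity, and both may be discrete.

Compactness and connectedness of $\supp\mu$, which characterize the reverse inequality of \cite{JR}, do not give a uniform constant in \eqref{reverse}.

\begin{exe}
Let $X=\R/\mathbb Z$ and $\mu=f\dd x$, with $f$ smooth, positive and equal to $1$ on a fixed arc $I$. Let $\chi$ be the multiple of a fixed bump function supported in $I$ for which $\int\chi=\int 1/f$. Then $u=(1-\chi)/f$ has zero mean, so $T=\mathrm{id}+\eps u$ is $2$-optimal for small $\eps$. The flow of the field $1/f$ preserves $\mu$, and at time $\eps$ it differs from $T$ by $\eps\chi+O(\eps^2)$. Hence
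\[
\W_\infty(\mu,T_\sharp\mu)\le C\eps\int\frac1f+O(\eps^2),\qquad
\|T-\mathrm{id}\|^p_{L^p(\mu)}\ge\eps^p\int_{X\setminus I}f^{1-p}.
\]
For any $p>2$, the last integral can be arbitrarily large while $\int1/f$ stays bounded.
\end{exe}

Inequality \eqref{reverse} is proved in Section \ref{sec:main}. In Section \ref{sec:sup} we deduce, for convex bodies and compact non-branching $\mathrm{CD}(0,N)$ spaces, that the largest displacement of $\lambda$ exceeds $\W_\infty(\nu_0,\mu)+\W_\infty(\mu,\nu_1)$ by at most a squared logarithm. We also show that this square, and the factor $p^2$ in \eqref{reverse}, are needed for the $\ell^1$ norm in the plane. Section \ref{sec:classes} gives classes of measures to which \eqref{reverse} applies and treats matching problems. We do not consider $q=1$, exponents $p<q$, negative lower bounds on the curvature, or repulsive costs.

\subsection{Earlier estimates for optimal plans}

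The starting point is a result of Bouchitt\'e, Jimenez and Rajesh.

\begin{thr}[\cite{BJR}]\label{thr:BJR}
Let $\Omega\subset\R^N$ be open, bounded and convex, let $q>1$, and let $\mu\in\P(\Omega)$ have density at least $a>0$. For every $\nu\in\P(\overline\Omega)$, the $q$-optimal map satisfies
\[
\|T-\mathrm{id}\|_{L^\infty(\mu)}^{q+N}\le C(q,\Omega)\,a^{-1}\,\W_q(\mu,\nu)^q .
\]
\end{thr}

In terms of $\W_\infty$, this bounds the displacement by $\W_\infty^{q/(q+N)}$. Jylh\"a and Rajala \cite{JR} extended the theory to metric spaces. Local versions of Theorem \ref{thr:BJR} enter the variational regularity theory of Goldman and Otto \cite{GO} and the large-scale theory of Goldman, Huesmann and Otto \cite{GHO}, both of which approximate the displacement by a harmonic gradient.

The closest work is by Goldman, Koch and Trevisan \cite{GKT}. Using an approximation by an equation of $p$-Laplace type, they bound all moments of the displacement in the random bipartite matching on the torus, for $N\ge3$, by the interparticle distance up to logarithmic factors. Up to these factors, this settles on the torus a conjecture of D'Achille, Mattesini and Trevisan. Theorem \ref{thr:random} below removes the logarithms, for every $q>1$, and covers the cube as well.

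\begin{rmk}
If $\nu_0=\mu$ and $\nu_1$ is an infinitesimal perturbation of $\mu$, then \eqref{reverse} formally becomes a Calder\'on--Zygmund estimate for the Laplacian with exponent $q/(q-1)$. In Euclidean space such estimates go back to Iwaniec \cite{Iw}; see also Caffarelli and Peral \cite{CP}. For $q=2$, dimension-free bounds on manifolds with non-negative curvature come from Bakry's work on Riesz transforms \cite{Ba}.

Our proof does not linearize and uses no covering argument. The idea of replacing the Calder\'on--Zygmund decomposition by a variational problem, in order to get dimension-free constants, is due to Ouyang, Spector and Stockdale \cite{OSS}, who use an obstacle problem. We use an unbalanced transport problem of the type studied in \cite{LMS}. The way in which we move mass along its rays is inspired by the localization method \cite{Kl,CM}.
\end{rmk}

\section{Main theorem}\label{sec:main}

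Fix $q>1$ and $\mu\in\P(X)$. Geodesics are parametrized on $[0,1]$ with constant speed, and $e_t$ is the evaluation at time $t$.

\begin{df}
The entropy of a finite measure $\alpha$ is $\Ent(\alpha)=\int\rho\log\rho\dd\mu$ if $\alpha=\rho\mu$, and $+\infty$ if $\alpha$ is not absolutely continuous with respect to $\mu$.
\end{df}

\begin{assA}
For all $\alpha_0,\alpha_1\in\P_q(X)$ absolutely continuous with respect to $\mu$:
\begin{itemize}
\item[(A1)] every $q$-optimal plan in $\Pi(\alpha_0,\alpha_1)$ is induced by a Borel map;
\item[(A2)] if both entropies are finite, there is a probability measure $\eta$ on geodesics such that $(e_0,e_1)_\sharp\eta\in\Pi(\alpha_0,\alpha_1)$ is $q$-optimal and
\[
\Ent((e_t)_\sharp\eta)\le(1-t)\Ent(\alpha_0)+t\Ent(\alpha_1),\qquad 0\le t\le1 .
\]
\end{itemize}
\end{assA}

For $q=2$, (A2) is the condition $\mathrm{CD}(0,\infty)$ of Lott, Villani and Sturm \cite{LV,St}.

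\begin{rmk}\label{rmk:A}
By normalization, (A) extends to pairs of finite measures with the same mass. The plan in (A1) is unique, because an average of optimal plans is optimal.

Moreover $\mu$ has finite moments of all orders, by the following version of Borell's argument. Take $B=\overline B(x_0,R)$, $R>0$, with $\mu(X\setminus B)\le e^{-2}$. For $r\ge4R$ let $A_r=\{r\le d(x_0,\cdot)<r+1\}$. If $\mu(A_r)>0$, apply (A2) to the normalized restrictions of $\mu$ to $B$ and $A_r$, at time $t=3R/(r-R)$. The intermediate measure is concentrated outside $B$, so $2\le1-t\log\mu(A_r)$. Thus $\mu(A_r)\le e^{-(r-R)/(3R)}$.
\end{rmk}

\begin{thr}\label{thr:main}
Assume \textup{(A)}. Let $q\le p<\infty$, let $\nu_0,\nu_1\in\P_p(X)$, and let $\lambda\in\Pi(\nu_0,\nu_1)$ be $q$-optimal. Then
\[
\|d\|_{L^p(\lambda)}\le \frac{200\,p^2}{q-1}\big(\W_p(\nu_0,\mu)+\W_p(\mu,\nu_1)\big).
\]
\end{thr}

\begin{rmk}
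The proof works at one level $L$ of the displacement at a time. An auxiliary transport problem selects rays along which the Kantorovich potentials grow faster than $L^{q-1}$. We shift both ends of each ray inwards by about $L$, and by (A) this does not compress the mass on average. We then move the ends out again by following $\lambda$, which preserves $\mu$ up to errors measured by the right-hand side of \eqref{reverse}. Displacements much longer than $L$ would improve the rays, so they must be rare.
\end{rmk}

We now prepare the proof. Let $h(t)=t^q/q$. A pair of Borel functions $\varphi:X\to(-\infty,+\infty]$ and $\psi:X\to[-\infty,+\infty)$, neither identically infinite, is \emph{admissible} if
\[
\psi(y)-\varphi(x)\le h(d(x,y))\qquad\text{for all }x,y\in X .
\]
We use the following form of Kantorovich duality \cite[Theorem 5.10]{Vi}. For a plan between measures in $\P_q(X)$, these properties are equivalent: it is $q$-optimal; it is concentrated on a $d^q$-cyclically monotone set; some admissible pair gives equality almost everywhere for that plan.

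In the next four lemmas we fix an admissible pair, a level $L>0$, and numbers $\tau\in(0,1)$ and $\eps>0$ with $\tau(1+\eps)\le1$. We put $\Lambda=(1+\eps)L$.

\begin{lem}\label{lem:reg}
There are real-valued Borel functions $\hat\varphi,\hat\psi\in L^2(\mu)$ such that
\begin{equation}\label{short}
\hat\psi(z')-\hat\varphi(z)\le h(d(z,z'))\qquad\text{whenever } d(z,z')\le\Lambda,
\end{equation}
and such that, for all $z,x,y,z'\in X$ and $F=d(z,x)+d(y,z')$,
\begin{equation}\label{near}
\hat\psi(z')-\hat\varphi(z)\ge\psi(y)-\varphi(x)-F(\Lambda+2F)^{q-1}.
\end{equation}
\end{lem}

\begin{proof}
Let $\omega(a)=\frac12[h(\Lambda+2a)-h(\Lambda)]$ and
\[
\hat\varphi(z)=\inf_x\{\varphi(x)+\omega(d(z,x))\},\qquad
\hat\psi(z')=\sup_y\{\psi(y)-\omega(d(y,z'))\}.
\]
By convexity, $h(t+a+b)\le h(t)+\omega(a)+\omega(b)$ for $t\le\Lambda$. This gives \eqref{short}. The bound $\omega(a)\le a(\Lambda+2a)^{q-1}$ gives \eqref{near}. Both functions are semicontinuous. If $\varphi(x_*)$ and $\psi(y_*)$ are finite, then
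\[
\psi(y_*)-\omega(d(y_*,\cdot))\le\hat\psi\le\hat\varphi\le\varphi(x_*)+\omega(d(\cdot,x_*)).
\]
They therefore belong to $L^2(\mu)$ by Remark \ref{rmk:A}.
\end{proof}

The auxiliary cost should agree with $h$ up to $L$ and be affine afterwards. We approximate it by countably many pure powers, so that (A) can be applied to each of them.

\begin{df}
Let $c_T(s)=T\,h(s/T)$ and $T_j=(1+\eps)^j$ for $j=0,1,2,\dots$. We define
\[
k(s)=\min_{j\ge0}\Big\{c_{T_j}(s)+(T_j-1)\frac{q-1}{q}L^q\Big\},\qquad
H(t)=\int_0^t\min\Big\{\frac r\tau,\Lambda\Big\}^{q-1}\dd r .
\]
\end{df}

Note that $H$ is $\Lambda^{q-1}$-Lipschitz, that $H\le c_\tau$, and that $H=c_\tau$ on $[0,\tau\Lambda]$.

\begin{lem}\label{lem:k}
The function $k$ is non-negative, non-decreasing and $\Lambda^{q-1}$-Lipschitz, and $k=h$ on $[0,L]$. Let $s>L$, let $j$ attain the minimum in $k(s)$, and put $u=s/T_j$. Then $L/(1+\eps)\le u\le\Lambda$, and
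\begin{equation}\label{kH}
k(s-\tau u+t)-k(s)\le H(t)-H(\tau u)\qquad\text{for all }t\ge0 .
\end{equation}
\end{lem}

\begin{proof}
The derivative of $T\mapsto c_T(s)+T\frac{q-1}qL^q$ is $\frac{q-1}q(L^q-(s/T)^q)$. Hence the minimum is attained at $j=0$ if $s\le L$. If $s>L$, it is attained at one of the two terms $T_j$ which enclose $s/L$, and this gives the bounds on $u$. Locally $k$ is the minimum of finitely many $C^1$ functions, and the active ones have derivative $(s/T_j)^{q-1}\in[0,\Lambda^{q-1}]$. This proves the first statement.

Write $T=T_j$, so that $s-\tau u=(T-\tau)u$. By convexity of $h$,
\[
c_T((T-\tau)u+t)\le c_{T-\tau}((T-\tau)u)+c_\tau(t),
\]
with equality for $t=\tau u$. The left-hand side of \eqref{kH} is therefore at most $c_\tau(t)-c_\tau(\tau u)$. This is \eqref{kH} for $t\le\tau\Lambda$. For larger $t$ it follows from the Lipschitz bound on $k$, since $H'=\Lambda^{q-1}$ there.
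\end{proof}

\begin{lem}\label{lem:aux}
There are a finite measure $\gamma\ge0$ on $X\times X$, with marginals $\rho_0\mu$ and $\rho_1\mu$ where $\rho_0,\rho_1\in L^2(\mu)$, and a Borel set $S$ with $\mu(S)=1$, such that the functions $w=\hat\varphi+\rho_0$ and $v=\hat\psi-\rho_1$ satisfy
\begin{equation}\label{vw}
v(z')-w(z)\le k(d(z,z'))\qquad\text{for all }z,z'\in S .
\end{equation}
For $\gamma$-a.e. $(z,z')$, equality holds in \eqref{vw} and $d(z,z')>L$.
\end{lem}

\begin{proof}
Among all finite measures $\gamma\ge0$ whose marginals have densities $\rho_0,\rho_1\in L^2(\mu)$, we maximize
\[
J(\gamma)=\int(\hat\psi\rho_1-\hat\varphi\rho_0)\dd\mu-\int k(d)\dd\gamma-\frac12\int(\rho_0^2+\rho_1^2)\dd\mu .
\]
Along a maximizing sequence the densities are bounded in $L^2(\mu)$, so the measures are bounded and tight. The functional is upper semicontinuous when the densities converge weakly and the measures narrowly. Hence a maximizer $\gamma$ exists. Fix finite, non-negative Borel representatives of $\rho_0,\rho_1$.

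Adding a small multiple of $\mu|_A\otimes\mu|_B$ to $\gamma$ shows that
\begin{equation}\label{rect}
\int_A\int_B\big(v(z')-w(z)-k(d(z,z'))\big)\dd\mu(z')\dd\mu(z)\le0
\end{equation}
for all Borel sets $A,B$. Let $\Phi=(\mathrm{id},v,w):X\to X\times\R^2$ and $S=\Phi^{-1}(\supp\Phi_\sharp\mu)$, so that $\mu(S)=1$. Given $z,z'\in S$, take for $A$ and $B$ the preimages of small balls around $\Phi(z)$ and $\Phi(z')$. They have positive measure, so \eqref{rect} and the continuity of $k$ give \eqref{vw}.

Differentiating $J((1+t)\gamma)$ at $t=0$ gives
\[
\int\big(v(z')-w(z)-k(d(z,z'))\big)\dd\gamma=0 .
\]
Thus equality holds $\gamma$-a.e. in \eqref{vw}. Since $\rho_0(z)>0$ for $\gamma$-a.e. pair, we get $\hat\psi(z')-\hat\varphi(z)>k(d(z,z'))$ for $\gamma$-a.e. pair. By \eqref{short} and Lemma \ref{lem:k}, this forces $d(z,z')>L$.
\end{proof}

The curvature enters in the next lemma.

\begin{lem}\label{lem:shift}
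Assume \textup{(A)}. For $i=0,1$ there are a Borel set $M_i$ and a Borel map $\Theta_i:M_i\to S$ such that
\begin{equation}\label{length}
\frac{\tau L}{1+\eps}\le d(m,\Theta_im)\le\tau\Lambda\qquad\text{for } m\in M_i,
\end{equation}
\begin{align}
w(\Theta_0m)-w(z)&\le H(d(z,m))-H(d(m,\Theta_0m))&&\text{for } m\in M_0,\ z\in S,\label{min0}\\
v(z')-v(\Theta_1m)&\le H(d(m,z'))-H(d(m,\Theta_1m))&&\text{for } m\in M_1,\ z'\in S,\label{max1}
\end{align}
and
\begin{equation}\label{expand}
\int_{M_0}\rho_0\circ\Theta_0\dd\mu+\int_{M_1}\rho_1\circ\Theta_1\dd\mu\ \ge\ \int(\rho_0+\rho_1)\dd\mu .
\end{equation}
\end{lem}

\begin{proof}
If $\gamma=0$, take $M_0=M_1=\emptyset$. Otherwise write $\gamma=\sum_j\gamma_j$, where $\gamma_j$ is the restriction of $\gamma$ to the pairs $(x_0,x_1)$ for which $j$ is the least index attaining $k(d(x_0,x_1))$. We discard the terms that vanish. Let $\rho_0^j\mu$ and $\rho_1^j\mu$ be the marginals of $\gamma_j$. They have finite entropy and finite $q$-th moments, because $\rho_i^j\le\rho_i\in L^2(\mu)$.

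On $S\times S$ we have $v(z')-w(z)\le c_{T_j}(d(z,z'))+\mathrm{const}$, with equality $\gamma_j$-a.e. Since $c_{T_j}$ is a multiple of $h$, the plan $\gamma_j$ is $q$-optimal. By (A2) and uniqueness, $\gamma_j=(e_0,e_1)_\sharp\eta_j$ for a measure $\eta_j$ on geodesics which satisfies the entropy inequality. On a geodesic from $x_0$ to $x_1$, let $m_0$ and $m_1$ be the points at times $\tau/T_j$ and $1-\tau/T_j$. Adding the entropy inequalities at these two times, we find that the images of $\eta_j$ under $m_0$ and $m_1$ have densities $\alpha_0^j$ and $\alpha_1^j$, and that
\begin{equation}\label{ent}
\Ent(\alpha_0^j\mu)+\Ent(\alpha_1^j\mu)\le\Ent(\rho_0^j\mu)+\Ent(\rho_1^j\mu).
\end{equation}

We next construct the maps. For $\eta_j$-a.e. geodesic the endpoints lie in $S$, give equality in \eqref{vw}, and are at distance $s=T_ju>L$. Moreover $d(m_i,x_i)=\tau u$, which lies in the range \eqref{length}. For every $z'\in S$, by \eqref{vw}, the triangle inequality and \eqref{kH},
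\begin{align*}
v(z')-v(x_1)&\le k(d(x_0,z'))-k(s)\le k\big(s-\tau u+d(m_1,z')\big)-k(s)\\
&\le H(d(m_1,z'))-H(d(m_1,x_1)).
\end{align*}
In particular $x_1$ maximizes $v-c_\tau(d(m_1,\cdot))$ on $S$, and this condition does not involve $j$. Hence the pairs $(m_1,x_1)$, for all $j$ together, lie in one $d^q$-cyclically monotone set.

The plan $\sum_j(m_1,x_1)_\sharp\eta_j$ has marginals $\sum_j\alpha_1^j\mu$ and $\rho_1\mu$. Both have finite $q$-th moments, since $d(m_1,x_1)\le\Lambda$. The plan is therefore $q$-optimal, and by (A1) it is induced by a Borel map $\Theta_1$. Let $M_1$ be the set $\{\sum_j\alpha_1^j>0\}$, from which we remove a $\mu$-null set so that $\Theta_1(M_1)\subset S$ and \eqref{length}, \eqref{max1} hold everywhere. The same argument for the pairs $(m_0,x_0)$ gives $M_0$, $\Theta_0$ and \eqref{min0}.

Finally, \eqref{ent} and the inequality $r\ge1+\log r$ give
\[
\int\Big(\frac{\rho_0^j(x_0)}{\alpha_0^j(m_0)}+\frac{\rho_1^j(x_1)}{\alpha_1^j(m_1)}\Big)\dd\eta_j\ge2\gamma_j(X\times X)=\int(\rho_0^j+\rho_1^j)\dd\mu .
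\]
Since $x_i=\Theta_im_i$ for $\eta_j$-a.e. geodesic, the left-hand side equals
\[
\sum_{i=0,1}\int_{M_i\cap\{\alpha_i^j>0\}}\rho_i^j\circ\Theta_i\dd\mu .
\]
We sum over $j$. As $\sum_j\rho_i^j=\rho_i$ almost everywhere and $(\Theta_i)_\sharp(\mu|_{M_i})\ll\mu$, we obtain \eqref{expand}.
\end{proof}

We can now estimate the displacement above the level $L$. Let
\[
B_L(t)=\int_0^t(r^{q-1}-L^{q-1})_+\dd r .
\]

\begin{prop}\label{prop:level}
Assume \textup{(A)} and let $(\varphi,\psi)$ be admissible. Let $z,x,y,z'$ be random points of $X$ such that $z$ and $z'$ have law $\mu$, and put
\[
D=d(x,y),\qquad F=d(z,x)+d(y,z'),\qquad U=h(D)-\psi(y)+\varphi(x)\ge0 .
\]
Suppose that $D^q$, $F^q$ and $U$ are integrable. Let $0<\delta\le1/(5q)$ and $b=(q-1)\delta^2$. Then, for every $L>0$,
\begin{equation}\label{level}
\E B_L(D)\le 6bL^q\,\mathbb P(D\ge e^{-2\delta}L)+3\,\E\Big(U+2F(L+2F)^{q-1}-\frac b2L^q\Big)_+ .
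\end{equation}
\end{prop}

\begin{proof}
We use the preceding lemmas with $\tau=e^{-\delta}$ and $\eps$ small. Let $f_i=\rho_i\circ\Theta_i$ on $M_i$ and $f_i=0$ elsewhere, and set
\[
Z_1=\rho_1(z')-f_1(z),\qquad Z_0=\rho_0(z)-f_0(z').
\]
Since $z$ and $z'$ have law $\mu$, \eqref{expand} says that
\begin{equation}\label{mean}
\E(Z_0+Z_1)\le0 .
\end{equation}
The function $\Gamma=h-H$ is non-increasing on $[0,\Lambda]$. Put
\[
\Delta=U+2F(\Lambda+2F)^{q-1},\qquad G=\Gamma(D)-\Gamma\Big(\frac{\tau L}{1+\eps}\Big)-\Delta,\qquad t=d(z,z').
\]
We have $|t-D|\le F$, and both $H$ and $k$ are $\Lambda^{q-1}$-Lipschitz. Thus \eqref{near} gives
\begin{equation}\label{both}
\hat\psi(z')-\hat\varphi(z)-g(t)\ge h(D)-g(D)-\Delta\qquad\text{for }g=H\text{ and for }g=k .
\end{equation}
Almost surely $z,z'\in S$. We distinguish three situations.

Suppose that $z\in M_1$, and let $x_1=\Theta_1z$ and $a=d(z,x_1)$. Using \eqref{max1}, \eqref{short}, \eqref{both} and \eqref{length} in this order,
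\begin{align*}
Z_1&=\hat\psi(z')-\hat\psi(x_1)-\big(v(z')-v(x_1)\big)
\ge\hat\psi(z')-\hat\psi(x_1)-H(t)+H(a)\\
&\ge\hat\psi(z')-\hat\varphi(z)-H(t)-\Gamma(a)\ \ge\ \Gamma(D)-\Delta-\Gamma(a)\ \ge\ G .
\end{align*}

Suppose that $z'\in M_0$, and let $x_0=\Theta_0z'$ and $a=d(x_0,z')$. In the same way, by \eqref{min0},
\[
Z_0=\hat\varphi(x_0)-\hat\varphi(z)-\big(w(x_0)-w(z)\big)\ge\hat\psi(z')-\hat\varphi(z)-H(t)-\Gamma(a)\ge G .
\]

Suppose that $z\notin M_1$, $z'\notin M_0$ and $D>L$. Since $\tau\Lambda\le L$, we have
\[
k(D)\le h(L)+\Lambda^{q-1}(D-L)=H(D)+\Gamma(L).
\]
By \eqref{vw} and \eqref{both},
\[
Z_0+Z_1=\hat\psi(z')-\hat\varphi(z)-\big(v(z')-w(z)\big)\ge\Gamma(D)-\Gamma(L)-\Delta\ge G .
\]

In addition, $Z_1\ge0$ if $z\notin M_1$, and $Z_0\ge0$ if $z'\notin M_0$. In all cases, then, $Z_0+Z_1\ge G_+\mathbf 1_{\{D>L\}}-2G_-$. From \eqref{mean} we conclude that
\begin{equation}\label{G}
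\E\big[G_+\mathbf 1_{\{D>L\}}\big]\le2\,\E G_- .
\end{equation}
This inequality no longer involves the auxiliary problem. By dominated convergence it holds for $\eps=0$, and from now on $\eps=0$ and $\Lambda=L$.

The function $\Gamma$ has its minimum at $L$, and $\Gamma(D)-\Gamma(L)=B_L(D)$ for $D\ge L$. Let
\begin{align*}
\beta&=\Gamma(\tau^2L)-\Gamma(\tau L)=\frac{\tau(1-\tau^{q-1})(1-\tau^q)}{q}L^q,\\
\beta'&=\Gamma(\tau L)-\Gamma(L)\le(1-\tau)(1-\tau^{q-1})L^q .
\end{align*}
Since $re^{-r}\le1-e^{-r}\le r$ and $\tau^{2q}\ge e^{-2/5}>\frac12$, we have $\frac b2L^q\le\beta\le bL^q$ and $\beta'\le bL^q$. If $D\le\tau^2L$, then $G\ge\beta-\Delta$. In every case $G\ge B_L(D)-\beta'-\Delta$. Consequently
\begin{align*}
G_-&\le(\beta+\beta')\mathbf 1_{\{D\ge\tau^2L\}}+(\Delta-\beta)_+,\\
G_+\mathbf 1_{\{D>L\}}&\ge B_L(D)-(\beta+\beta')\mathbf 1_{\{D\ge\tau^2L\}}-(\Delta-\beta)_+ .
\end{align*}
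Inserting these bounds in \eqref{G} gives \eqref{level}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thr:main}]
For $p=q$ the statement follows from the triangle inequality, so let $p>q$. By the gluing lemma there are random points such that $(x,y)$ has law $\lambda$, the law of $(z,x)$ is $p$-optimal between $\mu$ and $\nu_0$, and the law of $(y,z')$ is $p$-optimal between $\nu_1$ and $\mu$. Then $\E D^p<\infty$ and
\[
(\E F^p)^{1/p}\le\W_p(\nu_0,\mu)+\W_p(\mu,\nu_1).
\]
By duality there is an admissible pair for which $U=0$ almost surely. We apply \eqref{level} with $\delta=1/(5p)$, multiply it by $L^{p-q-1}$ and integrate over $L>0$.

The left-hand side gives
\[
\E\int_0^D\!\!\int_0^r(r^{q-1}-L^{q-1})L^{p-q-1}\dd L\dd r=\frac{(q-1)\,\E D^p}{p(p-1)(p-q)}\ge\frac{(q-1)\,\E D^p}{p^2(p-q)} .
\]
The first term on the right-hand side gives
\[
\frac{6b\,e^{2/5}}{p}\,\E D^p=\frac{6e^{2/5}}{25}\,\frac{q-1}{p^3}\,\E D^p\le\frac12\,\frac{(q-1)\,\E D^p}{p^2(p-q)} .
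\]
For the second term let $K=8/b=200p^2/(q-1)$, and note that $(1+2/K)^{q-1}\le2$. If $L\ge KF$, then $2F(L+2F)^{q-1}\le\frac b2L^q$ and the integrand vanishes. If $L<KF$, then $2F(L+2F)^{q-1}\le4K^{q-1}F^q$. The second term therefore contributes at most $12K^{p-1}\E F^p/(p-q)$. Altogether,
\[
\E D^p\le\frac{24p^2}{q-1}K^{p-1}\,\E F^p\le K^p\,\E F^p .\qedhere
\]
\end{proof}

\section{The case of the supremal cost}\label{sec:sup}

In this section we only use that the conclusion of Theorem \ref{thr:main} holds for all $p\ge q$. This is so under (A), and also for log-concave densities and arbitrary norms (Theorem \ref{thr:norm}). Let $\lambda\in\Pi(\nu_0,\nu_1)$ be $q$-optimal, and suppose that
\[
W:=\W_\infty(\nu_0,\mu)+\W_\infty(\mu,\nu_1)\in(0,\infty).
\]
Markov's inequality gives a tail bound which does not depend on the space.

\begin{cor}
For every $p\ge q$ we have $\lambda\big(\{d>200e\,p^2W/(q-1)\}\big)\le e^{-p}$.
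\end{cor}

A lower bound on the mass of balls turns this into a uniform estimate. The swapping argument below is the one behind Theorem \ref{thr:BJR}.

\begin{thr}\label{thr:sup}
Suppose in addition that any two points of $\supp\mu$ have a midpoint in $\supp\mu$, and that there are $N,R>0$ such that $\mu(\overline B(x,r))\ge(r/R)^N$ for all $x\in\supp\mu$ and $r\le R$. Then
\[
\|d\|_{L^\infty(\lambda)}\le C(q)\,W\Big(q+N\log_+\frac RW\Big)^2 .
\]
\end{thr}

\begin{proof}
Choose $c=c(q)>0$ with $2(\frac12+5c)^q<1$. Let $(x,y)\in\supp\lambda$ and $D=d(x,y)$. We may assume $W<cD$, since otherwise $D\le W/c$. There are points of $\supp\mu$ within distance $cD$ of $x$ and of $y$. Their midpoint $o\in\supp\mu$ is within distance $(\frac12+2c)D$ of both $x$ and $y$.

Let $(x',y')\in\supp\lambda$ with $d(x',o)\le2cD$. If $d(x',y')\le cD$, cyclical monotonicity would give
\[
D^q\le d(x,y')^q+d(x',y)^q\le2(\tfrac12+5c)^qD^q,
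\]
which is impossible. Hence all the mass of $\nu_0$ in $\overline B(o,2cD)$ travels more than $cD$. This mass is at least $\mu(\overline B(o,W))\ge\min\{1,W/R\}^N$. For $p=q+N\log_+(R/W)$ we get $\|d\|_{L^p(\lambda)}\ge cD/e$, and \eqref{reverse} concludes the proof.
\end{proof}

\begin{rmk}
The hypotheses hold, with $R$ the diameter, for the uniform measure on a convex body of $\R^N$. They also hold for compact non-branching $\mathrm{CD}(0,N)$ spaces, by the Bishop--Gromov inequality. For the uniform measure on a convex body, the bound $\W_\infty^{q/(q+N)}$ given by Theorem \ref{thr:BJR} thus improves to $\W_\infty\log^2(1/\W_\infty)$ for small $\W_\infty$.
\end{rmk}

The following example shows that the squares in Theorems \ref{thr:main} and \ref{thr:sup} cannot be avoided. It does not exclude a better growth for particular norms.

\begin{exe}\label{exe:sharp}
Let $q=2$, let $\R^2$ carry the $\ell^1$ norm, and let $\mu$ be uniform on $Q=[-1,1]^2$. Fix $\theta\in C_c^\infty(-1,1)$ with $\theta(t)=t$ on $[-\frac12,\frac12]$, and let $C_0\ge1$ bound $\|\theta\|_\infty\|\theta''\|_\infty$ and $\|\theta'\|_\infty^2$. For an integer $J\ge1$ set
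\[
a_j=\frac{2^{-j}}{8C_0},\qquad b_j=\frac{2^{-j}}j,\qquad
g(x)=\sum_{j=1}^Jj\,a_jb_j\,\theta\Big(\frac{x_1}{a_j}\Big)\theta\Big(\frac{x_2}{b_j}\Big).
\]
Let $R_j=(-a_j,a_j)\times(-b_j,b_j)$ for $j\le J$, and $R_{J+1}=\emptyset$. On $R_j\setminus R_{j+1}$ the terms with index $i<j$ equal $i\,x_1x_2$, and those with $i>j$ vanish. On this set, therefore,
\[
|\partial_{11}g|\le8C_0^2,\qquad|\partial_{22}g|\le\frac{j^2}8,\qquad\partial_{12}g\ge\frac{j(j-1)}2-C_0j .
\]
Choose $A>0$ such that $A+j(j-1)/2-C_0j\ge j^2/4$ for all $j\ge1$, and let $\phi=Ax_1+\partial_2g$. Then $|\partial_2\phi|\le\frac12\partial_1\phi$ on $Q$, and $\partial_1\phi\ge J^2/4$ on $R_J$. Define
\[
T(x)=x+\eps\,(\partial_1\phi(x),0).
\]
The derivatives of $g$ up to order three grow at most exponentially in $J$. So there is an absolute constant $C_1>1$ such that, for $\eps\le C_1^{-J}$,
\[
\eps\|D^2\phi\|_\infty\le\tfrac12,\qquad\eps\|D^2g\|_\infty\|D^3g\|_\infty\le1 .
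\]

We check that $T$ is $2$-optimal. Let $x,x+\xi\in Q$ and $a=\eps\partial_1\phi(x)>0$. Taylor's formula gives
\begin{multline*}
\eps\phi(x+\xi)+\tfrac12\|x+\xi-Tx\|_1^2-\eps\phi(x)-\tfrac12\|x-Tx\|_1^2\\
\ge\tfrac14(\xi_1^2+\xi_2^2)+\big(|a-\xi_1|-\tfrac a2\big)|\xi_2|
\ge\tfrac14(\xi_1^2+\xi_2^2)-\tfrac12|\xi_1\xi_2|\ge0 .
\end{multline*}
Hence the graph of $T$ is cyclically monotone.

The field $(\partial_{12}g,-\partial_{11}g)$ is divergence free and compactly supported in the interior of $Q$, so its flow preserves $\mu$. At time $\eps$ this flow differs from $T$ by $\eps(A,\partial_{11}g)+O(\eps)$. Thus $\W_\infty(\mu,T_\sharp\mu)\le C\eps$ with $C$ absolute. On the other hand, $T$ moves each point of $R_J$ by at least $\eps J^2/4$, and $\mu(R_J)=4^{-J}/(8C_0J)$. For $p\ge2$ and $J=\lfloor p\rfloor$ we obtain
\[
\|T-\mathrm{id}\|_{L^p(\mu)}\ge c\,p^2\,\W_\infty(\mu,T_\sharp\mu)\ge c\,p^2\,\W_p(\mu,T_\sharp\mu),
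\]
with $c>0$ absolute. Taking $\eps=C_1^{-J}$ and $J\to\infty$ gives $\|T-\mathrm{id}\|_{L^\infty(\mu)}\ge cW\log^2(1/W)$ along a sequence with $W\to0$.
\end{exe}

\section{Classes of probability measures}\label{sec:classes}

\subsection{Log-concave measures}

Assumption (A) can fail for norms which are not strictly convex. The term $U$ in Proposition \ref{prop:level} allows us to treat them as well.

\begin{thr}\label{thr:norm}
Let $d$ be the distance induced by an arbitrary norm on $\R^N$. Let $\mu=e^{-V}\dd x$ be a probability measure, with $V:\R^N\to\R\cup\{+\infty\}$ convex. Then the conclusion of Theorem \ref{thr:main} holds for all $1<q\le p<\infty$.
\end{thr}

\begin{proof}
Suppose first that the square of the norm is $C^2$, with positive definite Hessian, away from the origin. Then the same is true of its $q$-th power. By \cite[Theorems 6.2.4 and 6.2.7]{AGS}, a $q$-optimal plan with absolutely continuous first marginal is induced by a map $T$, whose approximate differential is almost everywhere diagonalizable with non-negative eigenvalues. This gives (A1).

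Condition (A2) follows from McCann's computation \cite{Mc}; see also \cite[Section 9.3]{AGS}. The map $x\mapsto x_t=(1-t)x+tTx$ is essentially injective. The density $\rho_t$, with respect to $\mu$, of the interpolated measure satisfies
\[
\log\rho_t(x_t)=\log\rho_0(x)+V(x_t)-V(x)-\log\det\big((1-t)I+t\nabla T(x)\big),
\]
and the right-hand side is convex in $t$.

Now let the norm be arbitrary. For $\kappa>0$ choose a norm as above whose distance satisfies $d\le d_\kappa\le(1+\kappa)d$. Take the random points and the admissible pair used in the proof of Theorem \ref{thr:main}, relative to $d$. The pair is also admissible for $d_\kappa$, and the corresponding gap satisfies
\[
0\le U_\kappa\le((1+\kappa)^q-1)\,h(D).
\]
Apply Proposition \ref{prop:level} in $(\R^N,d_\kappa)$ and let $\kappa\to0$. By dominated convergence, and because $\limsup_{\kappa\to0}\mathbb P(d_\kappa(x,y)\ge r)\le\mathbb P(D\ge r)$, we obtain \eqref{level} for $d$ with $U=0$. The proof of Theorem \ref{thr:main} used nothing else.
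\end{proof}

\subsection{Spaces with non-negative Ricci curvature}

\begin{prop}\label{prop:CD}
Let $\mu$ be a probability measure. Assumption \textup{(A)} holds:
\begin{itemize}
\item[(i)] for $q=2$, if $(X,d,\mu)$ is an $\mathrm{RCD}(0,\infty)$ space;
\item[(ii)] for every $q>1$, if $(X,d,\mu)$ is a compact non-branching $\mathrm{CD}(0,N)$ space with $N<\infty$.
\end{itemize}
\end{prop}

\begin{proof}
In case (i), (A2) is part of the definition. Rajala and Sturm \cite{RS} proved that in these spaces the $2$-optimal plan between absolutely continuous measures is induced by a map, which is (A1).

In case (ii), $q$-optimal plans with absolutely continuous first marginal are induced by maps, by Cavalletti and Huesmann \cite{CH}. By \cite{ACCMS}, for non-branching spaces of finite mass the condition $\mathrm{CD}(0,N)$ does not depend on the exponent $q>1$ of the transport distance. The condition with exponent $q$ gives convexity of the R\'enyi entropies of every dimension $N'\ge N$, and (A2) follows as $N'\to\infty$.
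\end{proof}

Case (i) includes complete Riemannian manifolds with a probability measure $e^{-V}\mathrm{vol}$, where $V$ is smooth and $\mathrm{Ric}+\nabla^2V\ge0$. Case (ii) includes closed manifolds with $\mathrm{Ric}\ge0$. By Deng's theorem \cite{De}, it also includes all compact $\mathrm{RCD}(0,N)$ spaces.

\subsection{The case of discrete measures}

Let $\nu_0=\frac1n\sum_{i=1}^n\delta_{x_i}$ and $\nu_1=\frac1n\sum_{i=1}^n\delta_{y_i}$, and let $\sigma$ be a permutation minimizing $\sum_id(x_i,y_{\sigma(i)})^q$. By Birkhoff's theorem the associated plan is $q$-optimal. The reverse inequalities for discrete measures in \cite{AV} involve the smallest transported mass, and here they bound the longest edge by $n^{1/q}\W_q(\nu_0,\nu_1)$. Comparison with a reference measure replaces the power of $n$ by a squared logarithm.

\begin{cor}
If $\mu$ satisfies \textup{(A)}, or is as in Theorem \ref{thr:norm}, then
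\[
\max_id(x_i,y_{\sigma(i)})\le\frac{200e\,(q+\log n)^2}{q-1}\big(\W_\infty(\nu_0,\mu)+\W_\infty(\mu,\nu_1)\big).
\]
\end{cor}

\begin{proof}
The left-hand side is at most $n^{1/p}\|d\|_{L^p(\lambda)}$. Take $p=q+\log n$ in \eqref{reverse}.
\end{proof}

\begin{rmk}
The order $\log^2n$ is attained. In Example \ref{exe:sharp}, let the $x_i$ be the centers of an $m\times m$ grid in $Q$ with $m$ odd, and let $y_i=Tx_i$. Take $\eps=1/m$ and $J=\lfloor\log m/\log C_1\rfloor$. The identity permutation is optimal, by cyclical monotonicity. Since $T$ is Lipschitz with an absolute constant, both marginals are within $C/m$ of $\mu$ in $\W_\infty$. The edge issuing from the origin has length at least $J^2/(4m)$.
\end{rmk}

We finish with the random problem. For $n\ge2$ let
\[
r_n=\sqrt{\frac{\log n}n}\quad\text{if }N=2,\qquad r_n=n^{-1/N}\quad\text{if }N\ge3 .
\]
If $\mu$ is uniform on $[0,1]^N$ and the $x_i$ are independent with law $\mu$, it is known that
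\begin{equation}\label{AKT}
\E\,\W_p(\nu_0,\mu)^p\le C(p,N)\,r_n^p\qquad\text{for every }1\le p<\infty .
\end{equation}
It is also known that no matching of two independent samples has mean edge length of smaller order than $r_n$; see \cite{AKT,Le}. Inequality \eqref{AKT} holds on the flat torus too, where distances are shorter.

\begin{thr}\label{thr:random}
Let $N\ge2$ and $q>1$. Let $x_1,\dots,x_n,y_1,\dots,y_n$ be independent and uniform on the Euclidean cube $[0,1]^N$ or on the flat torus $\R^N/\mathbb Z^N$. Let $\sigma$ be an optimal permutation for the cost $d^q$. Then, for every $0<p<\infty$,
\[
\E\,\frac1n\sum_{i=1}^nd(x_i,y_{\sigma(i)})^p\le C(p,q,N)\,r_n^p .
\]
Moreover
\[
\mathrm{Var}\big(r_n^{-q}\,\W_q(\nu_0,\nu_1)^q\big)\le\frac{C(q,N)}{n\,r_n^2},
\]
and the right-hand side tends to $0$ as $n\to\infty$.
\end{thr}

\begin{proof}
Inequality \eqref{reverse} holds for every realization, by Theorem \ref{thr:norm} on the cube and by Proposition \ref{prop:CD} on the torus. For $p\ge q$ we raise it to the power $p$ and use \eqref{AKT}. Smaller exponents follow from Jensen's inequality.

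The function $\W_q(\nu_0,\nu_1)^q$ is Lipschitz on $[0,1]^{2nN}$. Almost everywhere, the squared norm of its gradient is
\[
\frac{2q^2}{n^2}\sum_id(x_i,y_{\sigma(i)})^{2q-2}.
\]
The Poincar\'e constant of the unit cube does not depend on its dimension. By the first part, the variance of $\W_q(\nu_0,\nu_1)^q$ is therefore at most $C(q,N)\,r_n^{2q-2}/n$.
\end{proof}

\begin{rmk}
The deduction of concentration from higher moments of the displacement is taken from \cite{GKT}. The large-scale regularity theories of \cite{GHO,GKT} also give local information on the displacement, which the global inequality \eqref{reverse} does not provide.
\end{rmk}

\end{document}
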